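\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{hyp}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\KLn}{\widehat{\mathrm{KL}}_n}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Out}{\mathcal{O}_n}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Cen}{Cen}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Heavy tails change the large data limit of rescaled tSNE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the large data limit of rescaled tSNE for distributions with unbounded support, using the bandwidths that perplexity calibration actually produces. In a heavy tail these bandwidths saturate, and a vanishing fraction of the sample becomes weakly attracted to all of the rest. For planar data with $\mathbb P(|X|>r)\approx r^{-\nu}$, this adds a confining term to the continuum energy of Murray and Pickarski, with an explicit coefficient proportional to $1/\nu$. We prove that minimizers converge to minimizers of the corrected energy, that the outliers are drawn at the center of the picture, and that the picture collapses beyond an explicit threshold. One tail index governs all dimensions: Student $t$ data collapse in dimension one, acquire the extra term in dimension two, and have the uncorrected limit in dimensions three and higher.
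\end{abstract}

\section{Introduction}

The t-distributed stochastic neighbor embedding (tSNE) \cite{vdMH} visualizes a data set by balancing an attraction between neighbors against a repulsion between all pairs. Murray and Pickarski \cite{MP} showed that the attraction fades as the sample grows. They proposed a rescaling which restores the balance, and identified its continuum limit as a weighted Dirichlet energy plus a nonlocal repulsion. Their data have a density bounded below on a bounded domain, and their analysis of the energy replaces the calibrated bandwidths by an explicit local formula.

The limiting energy also makes sense for Gaussian mixtures, Student distributions and other models with tails, so it is natural to ask whether it is still the limit. One might expect so, since the local formula fails only for a vanishing fraction of the sample. However, the rescaling multiplies the attraction by a diverging factor, and an outlier has to find its prescribed number of neighbors somewhere. We show that it finds some of them in the bulk of the data, spread uniformly. The goal of this work is to compute the effect of these long-range affinities exactly. They leave a term in the limit whose coefficient cannot be seen from the density on any bounded set.

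\section{Setup and Main Results}

\subsection{Problem Setup}

Let $X_1,\dots,X_n$ be independent samples from $\mu=\rho\,dx$ on $\R^d$. The tSNE affinities are
\[
p_{j|i}=\frac{\exp(-|X_i-X_j|^2/2\sigma_i^2)}{\sum_{l\ne i}\exp(-|X_i-X_l|^2/2\sigma_i^2)}\quad (j\neq i),\qquad p_{i|i}=0,
\]
where $\sigma_i$ is calibrated so that $-\sum_jp_{j|i}\log p_{j|i}=\log k$. The entropy increases with the bandwidth, so $\sigma_i$ is almost surely well defined (see the appendix). As in \cite{MP}, the perplexity is $k=\kappa nh^d$, where $\kappa>0$ is fixed, $h=h_n\to0$ and $nh^d/\log n\to\infty$. We write
\[
L=\log(n/k),\qquad c_\kappa=\frac{\kappa^{2/d}}{2\pi e},\qquad \ell(y)=\log(1+|y|^2),
\]
and let $B_R$ be the closed ball of radius $R$ about the origin.

\subsection{Attraction, Repulsion and Confinement}

For a configuration $Y=(y_1,\dots,y_n)$ in $\R^m$, the rescaled energy is $\KLn(Y)=\A_n[Y]+\mathrm R_n[Y]$, where
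\[
\A_n[Y]=\frac1{nh^2}\sum_{i,j}p_{j|i}\,\ell(y_i-y_j),\qquad
\mathrm R_n[Y]=\log\Big(\frac1{n^2}\sum_{i\ne j}\frac1{1+|y_i-y_j|^2}\Big).
\]
This is the tSNE objective with exaggeration $h^{-2}$. For $h<1$ it has a minimizer, because $h^2\A_n+\mathrm R_n$ is a relative entropy up to a constant and $\A_n$ is coercive modulo translations. For $T\in H^1_{\rm loc}(\R^d;\R^m)$ and $y\in\R^m$, set
\begin{gather*}
\mathrm D[T]=\int|\nabla T|^2\rho^{1-2/d}dx,\qquad \mathrm C_y[T]=\int\ell(T(x)-y)\rho(x)\,dx,\\
\mathrm R[T]=\log\iint\frac{\rho(x)\rho(x')}{1+|T(x)-T(x')|^2}\,dx\,dx'.
\end{gather*}
For $\gamma\ge0$ we define, with the convention $0\cdot\infty=0$,
\begin{equation}\label{energy}
\KL_\gamma(T)=c_\kappa\mathrm D[T]+\mathrm R[T]+\gamma\inf_{y\in\R^m}\mathrm C_y[T].
\end{equation}
The energy of \cite{MP} is $\KL_0$. The function $y\mapsto\mathrm C_y[T]$ is either identically infinite, or Lipschitz and divergent at infinity. In the second case its minimizers form a nonempty compact set $\Cen(T)$, whose points we call the \emph{centers} of the picture.

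\subsection{Perplexity and Tails}

Let $w(x)=|x|^d\rho(x)$. In the coordinates $x=e^t\omega$, $\omega\in\Sp$, we have $\mu=w\,dt\,d\omega$.

\begin{hyp}\label{hyp}
The density $\rho$ is positive and $C^1$. There is $r_0\geq1$ such that $x\cdot\nabla w<0$ for $|x|\ge r_0$, and
\[
\hat\xi(x):=\frac{w(x)^{2-2/d}}{-x\cdot\nabla w(x)}\longrightarrow\xi\in[0,\infty]\qquad\text{as }|x|\to\infty.
\]
If $\xi>0$, there is also $\Lambda$ such that $|x||\nabla\rho(x)|\le\Lambda\rho(x)$ for all $x$, and $\rho(z)\le\Lambda\rho(x)$ whenever $|z|=|x|$.
\end{hyp}

We assume this throughout and call $\xi$ the \emph{tail index}. For $d=2$ the hypothesis is a von Mises condition, and a finite positive $\xi$ is the extreme value index of $|X|$. For $d=1$ it forces $\xi=\infty$, so $d\ge2$ whenever $\xi<\infty$. The main examples, checked in the appendix, are the following.
\begin{itemize}
\item Finite Gaussian mixtures with $d\ge2$ have $\xi=0$.
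\item A Student distribution with $\nu$ degrees of freedom has $\xi=\infty$ if $d=1$, $\xi=1/\nu$ if $d=2$, and $\xi=0$ if $d\geq3$. Mixing it with finitely many Gaussians does not change $\xi$.
\item If $d\ge3$ and $\rho=a|x|^{-d}(\log|x|)^{-q}$ for large $|x|$, then $\xi$ is infinite, finite and positive, or zero according as $q$ is below, equal to, or above $d/(d-2)$.
\end{itemize}

On bounded sets the bandwidth at $x$ is asymptotic to $h\sigma_\kappa(x)$, where $\sigma_\kappa=(2\pi e)^{-1/2}(\kappa/\rho)^{1/d}$. The parameter which governs the tail is
\[
u_n(x)=\frac{w(x)}{w_n},\qquad w_n=\frac kn\Big(\frac{L}{\pi e}\Big)^{d/2}.
\]
It satisfies $h\sigma_\kappa(x)=u_n(x)^{-1/d}|x|/\sqrt{2L}$.

\subsection{Main Results}

Our first proposition shows that the local formula for the bandwidth breaks down exactly at $u_n=1$.

\begin{prop}[Saturation]\label{saturation}
Let $\xi>0$, and let $|x_n|\ge r_0$ satisfy $u_n(x_n)\to u\in(0,\infty)$. Conditionally on $X_1=x_n$, we have in probability
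\[
\frac{2L\sigma_1^2}{|x_n|^2}\to\min\{1,u^{-2/d}\},\qquad
\max_{j:\,|X_j|\le|x_n|/L^2}\Big|nL\,p_{j|1}-\log_+\frac1u\Big|\to0 .
\]
\end{prop}

The bandwidth cannot grow beyond $|x|/\sqrt{2L}$, since the whole sample would then come into view. A point with $u<1$ instead obtains its missing entropy by spreading a mass $L^{-1}\log(1/u)$ uniformly over the bulk. For $0<\xi<\infty$ we therefore define the \emph{outliers} and their weights by
\[
\Out=\{i:|X_i|\ge r_0,\ u_n(X_i)<1\},\qquad \theta_i=\frac{\mathbf 1_{\Out}(i)}L\log\frac1{u_n(X_i)} .
\]
For $\xi=0$ we put $\theta_i=0$. From now on, except where $\gamma$ is declared arbitrary,
\begin{equation}\label{gamma}
\gamma=\frac{d^2}{2}\,|\Sp|\,c_\kappa\,\xi .
\end{equation}

\begin{prop}[Long-Range Affinities]\label{longrange}
Let $\xi<\infty$ and $R\ge r_0$. Then, in probability,
\[
\frac1{nh^2}\sum_i\theta_i\to\gamma,\qquad
\frac1{nh^2}\sum_{|X_i|>2R}\ \sum_{|X_j|\le R}\Big|p_{j|i}-\frac{\theta_i}n\Big|\to0 .
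\]
If $\xi>0$, then also $|\Out|/(nh^2L)\to2\gamma/d$.
\end{prop}

In the plane there are thus about $(2\xi/e)\,k\log(n/k)$ outliers. Each has weight of order $1/\log(n/k)$, the logarithms cancel, and the total is of exactly the size which the rescaling detects.

\begin{theorem}[Consistency]\label{consistency}
Let $\xi<\infty$, $y\in\R^m$ and $T\in y+C_c^\infty(\R^d;\R^m)$. Then, in probability,
\[
\KLn\big(T(X_1),\dots,T(X_n)\big)\to\KL_0(T)+\gamma\,\mathrm C_y[T].
\]
\end{theorem}

Changing the value of a map near infinity costs arbitrarily little Dirichlet energy, so minimizers are free to optimize over $y$. This leads to our main result. Let $\mathcal M$ be the set of minimizers of $\KL_\gamma$; it is nonempty and consists of continuous maps by Theorem \ref{wellposed} below.

\begin{theorem}[Convergence of Minimizers]\label{main}
Let $Y^n=(y_1,\dots,y_n)$ depend measurably on the sample and satisfy $\KLn(Y^n)\le\min\KLn+\e_n$, where $\e_n\to0$. The following limits hold in probability.
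\begin{enumerate}
\item[(a)] If $\xi<\infty$, then $\min\KLn\to\min\KL_\gamma$ and
$\displaystyle\inf_{T\in\mathcal M}\frac1n\sum_i1\wedge|y_i-T(X_i)|\to0$.
\item[(b)] If $0<\xi<\infty$, the outliers are drawn at the centers of the picture:
\[
\inf_{T\in\mathcal M}\bigg\{\frac1n\sum_i1\wedge|y_i-T(X_i)|+\frac1{|\Out|}\sum_{i\in\Out}1\wedge\dist\big(y_i,\Cen(T)\big)\bigg\}\to0 .
\]
\item[(c)] If $\xi=\infty$, the picture collapses: $\min\KLn\to0$ and $\displaystyle\inf_{y\in\R^m}\frac1n\sum_i1\wedge|y_i-y|\to0$.
\end{enumerate}
\end{theorem}

For example, for planar Student data with $\nu$ degrees of freedom, the limiting energy is
\[
\frac{\kappa}{2\pi e}\int_{\R^2}|\nabla T|^2dx+\mathrm R[T]+\frac{2\kappa}{e\nu}\,\inf_y\int_{\R^2}\log\big(1+|T-y|^2\big)\rho\,dx .
\]
The next theorem shows that the new term changes every nonconstant minimizer.

\begin{theorem}[Well-posedness and Necessary Conditions]\label{wellposed}
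Let $d\ge2$ and let $\gamma\ge0$ be arbitrary. Then $\KL_\gamma$ has a minimizer in $H^1_{\rm loc}(\R^d;\R^m)$. Every minimizer $T$ is $C^1$ and weakly solves
\begin{equation}\label{EL}
-\frac{c_\kappa}{\rho}\nabla\cdot\big(\rho^{1-2/d}\nabla T\big)=2e^{-\mathrm R[T]}\int\frac{T-T(x')}{(1+|T-T(x')|^2)^2}\rho(x')dx'-\gamma\frac{T-y}{1+|T-y|^2},
\end{equation}
where, if $\gamma>0$, $y$ is any center of $T$. No nonconstant map minimizes $\KL_\gamma$ for two different values of $\gamma$.
\end{theorem}

Finally, we determine when the limiting picture is trivial. Let $\lambda_1$ be the infimum of $\mathrm D[\phi]/\Var_\mu(\phi)$ over nonzero $\phi\in C_c^\infty(\R^d)$.

\begin{theorem}[Collapse Threshold]\label{threshold}
Let $d\ge2$ and let $\gamma\ge0$ be arbitrary. If $c_\kappa\lambda_1+\gamma\ge2$, every minimizer of $\KL_\gamma$ is constant. Otherwise no minimizer is constant.
\end{theorem}

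\begin{remark}
In the plane, with $\gamma$ given by \eqref{gamma}, the condition for collapse is $\kappa(\lambda_1+4\pi\xi)\ge4\pi e$. Hersch's inequality \cite{Hersch}, whose proof applies to any atomless measure on the sphere, gives $\lambda_1\le8\pi$. So for power tails the correction is never small compared with $\lambda_1$ unless $\nu$ is large. The Student density $\pi^{-1}(1+|x|^2)^{-2}$ is the stereographic image of the uniform measure on the sphere, and has $\lambda_1=8\pi$ and $\xi=1/2$. Its picture collapses exactly when $\kappa\ge2e/5$, whereas $\KL_0$ predicts $\kappa\geq e/2$. Similarly, if $\kappa<e/2$ then every planar Gaussian mixture has a nontrivial limiting picture. Contaminating it with any fixed positive proportion of a Student distribution with $\nu\le\kappa/e$ collapses that picture to a point.
\end{remark}

\begin{remark}
These results concern the rescaled energy with the full affinities, as in \cite{MP}; we make no claim about tSNE without exaggeration. Fast implementations \cite{vdM} restrict each row to its $O(k)$ nearest neighbors. This removes the affinities in Proposition \ref{longrange}, since a distant point has order $n$ sample points closer to it than $B_R$. The truncation therefore discards a term of leading order for heavy-tailed planar data.
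\end{remark}

\section{Related Works}

The closest work is \cite{MP}, which introduces $\KLn$ and $\KL_0$. It proves consistency for a fixed smooth map on a bounded domain, with the bandwidths $h\sigma_\kappa$, and leaves the convergence of minimizers unproved. Calder, Huang, Murray and Pickarski \cite{CHMP} rescale the embedding instead of the attraction, again on a bounded domain and with prescribed bandwidths. Haridas and Murray \cite{HM} study critical points of related energies and stress the difficulty created by the implicit bandwidths. Convergence of minimizers with calibrated bandwidths was proved by Auffinger and Fletcher \cite{AF} and extended by Gu and Auffinger \cite{GA}, for perplexity proportional to $n$. In that regime all affinities are long-range and the separation of scales studied here does not occur. We know of no earlier large data limit for tSNE with unbounded support and sublinear perplexity.

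The tendency of tSNE to absorb outliers was observed by Schubert and Gertz \cite{SG}. Bergam, Snoeck and Verma \cite{BSV} proved that the extremity of an outlier cannot in general be read from the output. Theorem \ref{main}(b) complements these works by identifying, for the rescaled model, which points are absorbed and where they are placed. Nearly uniform affinities also arise from concentration in high dimensions \cite{LM}; here the dimension is fixed.

The weight $\rho^{1-2/d}$ is familiar from nearest neighbor and self-tuned graph Laplacians \cite{THJ,CW}, and Berry and Harlim \cite{BH} treat variable bandwidths on noncompact spaces pointwise. Our analysis on bounded sets follows the variational approach of Garc\'ia Trillos and Slep\v{c}ev \cite{GTS} and the difference quotient argument of \cite{BBM}. We claim no novelty for those techniques, and the new work lies in the tails. A zeroth-order term produced by a set of vanishing measure recalls the ``strange term'' of Cioranescu and Murat \cite{CM}. A small uniform affinity is also what regularized spectral clustering adds by hand \cite{ACBL}.

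\section{Proof of Main Results}

Constants may change from line to line. They depend only on $d,m,\kappa,\rho$ and on any radius $R$ which has been fixed, unless we say otherwise. When $\xi>0$, Hypothesis \ref{hyp} gives
\begin{equation}\label{compare}
\rho(z)\le\Lambda\rho(x)\max\{|z|/|x|,\,|x|/|z|\}^\Lambda\qquad(x,z\ne0).
\end{equation}
In particular $C^{-1}|x|^{-\Lambda}\le w(x)\le C\mu(\{|z|>|x|\})$ for $|x|\ge1$, and so $w\to0$ at infinity.

\subsection{Bandwidths in the Tail}

\begin{proof}[Proof of Proposition \ref{saturation}]
Write $x=x_n$ and $r=|x|$. The lower bound on $w$ gives $r\ge e^{L/C}$ for large $n$. We parametrize the bandwidth by $b=r^2/2\sigma^2$ and put
\[
e_j=b\,\frac{|x-X_j|^2}{r^2},\qquad Z(b)=\frac1k\sum_{j\ge2}e^{-e_j},\qquad W(b)=\frac1k\sum_{j\ge2}e_je^{-e_j}.
\]
The entropy of the row is $H(b)=\log k+\log Z+W/Z$. Both $H$ and $Z$ decrease in $b$.

Let $b=b_n$ be deterministic, with $b/L\to s\ge1$ and $be^{L-b}\to\tau\in[0,\infty)$. We split each sum according to whether $X_j$ lies in the core $S=\{|z|\le r/L^2\}$. Since $r/L^2\to\infty$, the core contains $n(1-o(1))$ points, with probability tending to one. On the core $e_j=b+O(1/L)$, so it contributes $(1+o(1))e^{L-b}\to0$ to $Z$, and $\tau+o(1)$ to $W$.

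Outside the core we substitute $z=x+r\zeta/\sqrt b$. The expected contribution to $Z$ is
\[
\frac{n-1}{k}\,w(x)\,b^{-d/2}\int e^{-|\zeta|^2}\frac{\rho(z)}{\rho(x)}\mathbf 1_{z\notin S}\,d\zeta .
\]
For fixed $\zeta$, the factor $\mathbf 1_{z\notin S}\,\rho(z)/\rho(x)$ tends to one by the gradient bound. It is at most $C(1+|\zeta|)^{4\Lambda}$. This is immediate from \eqref{compare} if $|z|\ge r/2$. If $r/L^2<|z|<r/2$, it follows because $|\zeta|^2\ge b/4$, so that $r/|z|\le L^2\le C|\zeta|^4$. By dominated convergence the expected contributions to $Z$ and $W$ tend to $A_s:=u(es)^{-d/2}$ and $\frac d2A_s$. The summands are independent and lie in $[0,1]$, so the variances are $O(1/k)$. Hence, in probability,
\begin{equation}\label{entropy}
Z(b)\to A_s,\qquad H(b)-\log k\to\log\big(us^{-d/2}\big)+\frac\tau{A_s}.
\end{equation}

Let $b_*$ be the calibrated value, so that $H(b_*)=\log k$. If $u>1$, we apply \eqref{entropy} with $b=sL$, for $s>1$ on either side of $u^{2/d}$. Monotonicity gives $b_*/L\to u^{2/d}$, $Z(b_*)\to A_{u^{2/d}}$ and $Le^{L-b_*}\to0$.

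If $u\le1$, we apply \eqref{entropy} with $b=sL$ for $s>1$, and with $b=L+\log(L/\tau)$ for $\tau>0$. The limit of $H(b)-\log k$ is negative in the first case, and equals $\log u+\tau/A_1$ in the second. Monotonicity gives $b_*/L\to1$, $Z(b_*)\to A_1$ and $Le^{L-b_*}\to A_1\log(1/u)$.

To finish, note that $2L\sigma_1^2/r^2=L/b_*$, and that $nLp_{j|1}=(1+o(1))Le^{L-b_*}/Z(b_*)$ uniformly over $X_j\in S$.
\end{proof}

\subsection{Bandwidths in the Bulk}

By a \emph{cube} we mean an open axis-parallel cube $U$ with rational vertices. For rational $\eta\in(0,1]$, divide a cube of side $r$ into $\lceil r/\eta h\rceil^d$ congruent \emph{cells} $Q$, and let $N_Q$ be the number of sample points in $Q$. There are $O(n)$ cells, and $n\mu(Q)/\log n\to\infty$ uniformly. Chernoff's bound and the Borel--Cantelli lemma show that, almost surely,
\begin{equation}\label{cells}
\max_Q\Big|\frac{N_Q}{n\mu(Q)}-1\Big|\to0\qquad\text{for every $U$ and $\eta$.}
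\end{equation}
In particular the empirical measures converge weakly to $\mu$. Let $g_s$ be the density of $N(0,s^2I)$. The next lemma is a version of the local adaptivity result of \cite{MP}.

\begin{lemma}\label{bulk}
Assume \eqref{cells}, and let $i=i_n$ satisfy $X_i\to x$ along a subsequence. Then $\sigma_i/h\to\sigma_\kappa(x)$, and
\begin{equation}\label{gauss}
p_{j|i}=\frac{1+o(1)}{nh^d\rho(x)}\,g_{\sigma_i/h}\Big(\frac{X_j-X_i}h\Big)\qquad\text{uniformly in }j\ne i.
\end{equation}
If $f_n$ converges locally uniformly to a continuous $f$ and $|f_n(z)|\le C(1+|z|^2)$, then
\[
\sum_jp_{j|i}f_n\big((X_j-X_i)/h\big)\to\int fg_{\sigma_\kappa(x)}\,dz .
\]
\end{lemma}

\begin{proof}
By \eqref{cells}, the measures $(nh^d)^{-1}\sum_{j\ne i}\delta_{(X_j-X_i)/h}$ converge vaguely to $\rho(x)\,dz$. They give uniformly bounded mass to unit balls centered in $B_{1/h}$, and have total mass at most $h^{-d}$. We may therefore pass to the limit against any sequence of functions which converges locally uniformly to a continuous limit and has a uniform Gaussian bound. It follows that the perplexity at bandwidth $sh$ is $nh^d[(2\pi es^2)^{d/2}\rho(x)+o(1)]$ for each $s>0$. Monotonicity gives $\sigma_i/h\to\sigma_\kappa(x)$, and the other claims follow by the same passage to the limit.
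\end{proof}

Since the sequence $i_n$ is arbitrary, these asymptotics are uniform for $X_i$ in a compact set.

\subsection{Consistency of the Rescaled Model}

Proposition \ref{saturation} describes a typical outlier. To sum over the whole tail we need a bound valid for every row. Fix $R\ge r_0$, and set
\[
P_i=\sum_{|X_j|\le R}p_{j|i},\qquad G(v)=\min\{v^{-1/d},v^{-2}\}.
\]
Let $\mathcal G_n$ be the event that every unit ball centered on $\partial B_{R+1}$ contains at least $c_0n$ sample points. For a small enough $c_0>0$ we have $\mathbb P(\mathcal G_n)\to1$.

\begin{lemma}\label{row}
Let $n$ be large, suppose that $\mathcal G_n$ holds, and let $X_i=x$ with $|x|\ge4R+4$. Let $N$ be the number of sample points, including $X_i$, within distance $|x|/\sqrt L$ of $x$. Then $LP_i\le CG(N/k)$.
\end{lemma}

\begin{proof}
Let $p_*=\max_jp_{j|i}$. The entropy constraint gives $p_*\ge1/k$. Every point of the unit ball centered at $(R+1)x/|x|$ is at least as close to $x$ as any point of $B_R$. Hence $p_{j|i}\le1/(c_0n)$ for $X_j\in B_R$, and
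\[
\log k=\log\frac1{p_*}+\sum_jp_{j|i}\log\frac{p_*}{p_{j|i}}\ge\log\frac1{p_*}+P_i\log(c_0np_*).
\]
Since $\log(c_0np_*)\ge L+\log c_0\ge L/2$, we obtain $LP_i\le2\log(kp_*)$.

Put $b=|x|^2/2\sigma_i^2$ and $v=N/k$. If $N=1$ or $b\le12L$, then $p_*\le2e^{12}/N$. Thus $LP_i\le2\log_+(2e^{12}/v)\le CG(v)$.

Otherwise we compare $B_R$ with the $N-1\ge N/2$ nearby points. The ratio $|x-X_j|^2/|x|^2$ is at least $9/16$ on the former, and at most $1/L\le1/4$ on the latter. Therefore
\[
P_i\le\frac{2n}Ne^{-b/4}\le\frac{2e^{-2L}}v .
\]
If $v\ge1$, this is at most $2e^{-L}v^{-2}$, because $v\le e^L$. If $v<1$, we use $P_i\le P_i^{1/d}\le2e^{-2L/d}v^{-1/d}$. In both cases $LP_i\le CG(v)$.
\end{proof}

Given $X_i=x$, the variable $N-1$ is binomial. Put $v_n(x)=\frac nk\mu(\{z:|z-x|\le|x|/\sqrt L\})$. The inverse moment bounds in the appendix, together with Jensen's inequality, give for $|x|\geq 4R+4$
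\begin{equation}\label{moments}
\E\big[\mathbf 1_{\mathcal G_n}LP_i\,\big|\,X_i=x\big]\le CG(v_n(x)),\qquad
\E\big[\mathbf 1_{\mathcal G_n}(LP_i)^d\,\big|\,X_i=x\big]\le\frac C{v_n(x)} .
\end{equation}
We will also use that $\int_0^\infty G(u)u^{2/d-1}du<\infty$ for $d\ge2$.

When $\xi>0$ and $R_1\ge r_0$, the function $u_n$ decreases to zero along each ray outside $B_{R_1}$. Let $x_n(u,\omega)$ be the point of the ray in direction $\omega$ at which $u_n=u$. For fixed $u$ it tends to infinity. Along a ray $w\,dt=\hat\xi\,w^{2/d-1}|dw|$, and $w_n^{2/d}=2c_\kappa h^2L$. Thus for $f\ge0$,
\begin{equation}\label{polar}
\frac1{h^2L}\int_{|x|>R_1}f\,d\mu=2c_\kappa\int_{\Sp}\int_0^{u_n(R_1\omega)}(f\hat\xi)\big(x_n(u,\omega)\big)\,u^{2/d-1}\,du\,d\omega .
\end{equation}

\begin{proof}[Proof of Proposition \ref{longrange}]
Fix $R_1\ge4R+4$. For large $n$, the rows with $2R<|X_i|\le R_1$ have $\theta_i=0$. By \eqref{gauss} they also have $P_i=o(h^2)$ uniformly. It therefore suffices to treat the rows with $|X_i|>R_1$.

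\emph{The case $0<\xi<\infty$.} Here $\hat\xi$ is bounded on $\{|x|\ge r_0\}$. Let $F$ be measurable, with $0\le F(u)\le1+\log(1/u)$ on $(0,1)$. Then
\begin{equation}\label{count}
\frac1{nh^2L}\sum_{i\in\Out}F(u_n(X_i))\to\frac{4\gamma}{d^2}\int_0^1F(u)u^{2/d-1}du\qquad\text{in probability.}
\end{equation}
Indeed, \eqref{polar} and dominated convergence give this limit for the mean. Applied to $F^2$, \eqref{polar} shows that the variance is $O(1/(nh^2L))$, which tends to zero since $d\ge2$. The choices $F=1$ and $F=\log(1/u)$ make the integral equal to $d/2$ and $d^2/4$. This proves the claims about $|\Out|$ and $\sum_i\theta_i$.

Next put
\[
\Delta_i=L\sum_{|X_j|\le R}\Big|p_{j|i}-\frac{\theta_i}n\Big|\le LP_i+L\theta_i,\qquad \psi_n(x)=\E[\mathbf 1_{\mathcal G_n}\Delta_i\,|\,X_i=x].
\]
By \eqref{compare} we have $v_n\ge u_n/C$, so \eqref{moments} gives $\psi_n\le CG(u_n)$. Conditionally on $X_i=x_n(u,\omega)$, Proposition \ref{saturation} gives $\Delta_i\to0$ in probability, and the second bound in \eqref{moments} gives uniform integrability of $\mathbf 1_{\mathcal G_n}\Delta_i$. Hence $\psi_n(x_n(u,\omega))\to0$. By \eqref{polar} and dominated convergence,
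\[
\E\bigg[\frac{\mathbf 1_{\mathcal G_n}}{nh^2L}\sum_{|X_i|>R_1}\Delta_i\bigg]=\frac1{h^2L}\int_{|x|>R_1}\psi_n\,d\mu\to0 .
\]

\emph{The case $\xi=0$.} No angular regularity is assumed now, so we average over directions. Let $\delta=1/(2\sqrt L)$, and partition $\Sp$ into Borel sets $\Sigma$ of diameter at most $\delta$ and area at least $\delta^{d-1}/C$. Let $\bar w_\Sigma(t)$ be the average of $w(e^t\omega)$ over $\omega\in\Sigma$.

If $x=e^t\omega$ with $\omega\in\Sigma$ and $|x|>R_1$, the ball defining $v_n(x)$ contains $\{e^{t'}\omega':t-\delta\le t'\le t,\ \omega'\in\Sigma\}$. Since $w$ decreases along rays, $v_n(x)\ge\bar w_\Sigma(t)/(Cw_n)$. Let $\bar\xi=\sup_{|x|\ge R_1}\hat\xi(x)$. As $2-2/d\ge1$, Jensen's inequality gives $-\bar w_\Sigma'\ge\bar w_\Sigma^{2-2/d}/\bar\xi$ for $t\geq\log R_1$. By \eqref{moments} and the substitution $u=\bar w_\Sigma(t)/w_n$,
\[
\E\bigg[\frac{\mathbf 1_{\mathcal G_n}}{nh^2}\sum_{|X_i|>R_1}P_i\bigg]
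\le\frac C{h^2L}\sum_\Sigma|\Sigma|\int_{\log R_1}^\infty G\Big(\frac{\bar w_\Sigma}{w_n}\Big)\bar w_\Sigma\,dt
\le C\bar\xi\int_0^\infty G(u)u^{2/d-1}du .
\]
The constant does not depend on $R_1$, and $\bar\xi\to0$ as $R_1\to\infty$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{consistency}]
Choose $R\ge r_0$ with $T=y$ outside $B_R$. For the rows with $|X_i|\le2R$, apply Lemma \ref{bulk} to $f_n(z)=h^{-2}\ell(T(X_i+hz)-T(X_i))$. Their contribution to $\A_n$ tends to $\int\sigma_\kappa^2|\nabla T|^2\rho\,dx=c_\kappa\mathrm D[T]$. In the other rows $T(X_i)=y$, and only the terms with $|X_j|\le R$ are nonzero. By Proposition \ref{longrange} these rows contribute
\[
\Big(\frac1{nh^2}\sum_i\theta_i\Big)\Big(\frac1n\sum_j\ell(T(X_j)-y)\Big)+o(1)\to\gamma\,\mathrm C_y[T].
\]
The repulsion converges by weak convergence of the empirical measures.
\end{proof}

\subsection{Minimizers of the Limiting Energy}

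\begin{lemma}\label{density}
Let $d\ge2$, $\mathrm D[T]<\infty$ and $y\in\R^m$. There are $T_l\in y+C_c^\infty$ converging to $T$ in $\mu$-measure, with $\limsup\mathrm D[T_l]\le\mathrm D[T]$, $\limsup\mathrm C_y[T_l]\le\mathrm C_y[T]$ and $\mathrm R[T_l]\to\mathrm R[T]$.
\end{lemma}

\begin{proof}
Take $y=0$. Projecting the values of $T$ onto a large ball increases neither $\mathrm D$ nor $\mathrm C_0$, so we may assume that $T$ is bounded. Let $\chi_l=1\wedge(2-\log|x|/\log l)_+$. By H\"older's inequality,
\[
\mathrm D[\chi_l]\le\Big(\int|\nabla\chi_l|^d\Big)^{2/d}=C(\log l)^{2/d-2}\to0 .
\]
Hence $\limsup\mathrm D[\chi_lT]\le\mathrm D[T]$, while $\mathrm C_0[\chi_lT]\le\mathrm C_0[T]$. We then mollify. The repulsion is continuous under convergence in measure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wellposed}]
Restrict the integral in $\mathrm R$ to $B_1\times B_1$. Jensen's inequality and the Poincar\'e inequality on $B_1$ give
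\[
\mathrm R[T]\ge2\log\mu(B_1)-\log(1+C\,\mathrm D[T]).
\]
Thus $\mathrm D$ and $\gamma\inf_y\mathrm C_y$ are bounded along a minimizing sequence $T_l$. Translate so that $\int_{B_1}T_l=0$. A subsequence then converges weakly in $H^1_{\rm loc}$ and almost everywhere. If $\gamma>0$, any centers $y_l$ of $T_l$ are bounded by Fatou's lemma, and we may assume that they converge. Lower semicontinuity of $\mathrm D$, continuity of $\mathrm R$ and Fatou's lemma show that the limit is a minimizer.

If $T$ is a minimizer and $y$ is a center, then $T$ also minimizes $\KL_0+\gamma\mathrm C_y$. Smooth compactly supported variations give \eqref{EL}. Its right side is bounded and $\rho$ is positive and $C^1$, so interior elliptic regularity gives $T\in C^1$.

Finally, suppose that $T$ is a nonconstant minimizer for two values of $\gamma$. One of them is positive, so $T$ has a center $y$. For both values, $s\mapsto\KL_0(sT)+\gamma\mathrm C_{sy}[sT]$ is differentiable and stationary at $s=1$. This is impossible, since
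\[
\frac d{ds}\Big|_{s=1}\mathrm C_{sy}[sT]=\int\frac{2|T-y|^2}{1+|T-y|^2}\,d\mu>0 .\qedhere
\]
\end{proof}

We will twice use that $\ell$ is a squared Hilbertian distance, a fact going back to Schoenberg \cite{Sch}. As recalled in the appendix, there is a positive measure $\Pi$ on $\R^m$ with
\begin{equation}\label{fourier}
\ell(y-y')=\int|e^{\mathrm ia\cdot y}-e^{\mathrm ia\cdot y'}|^2\,\Pi(da),\qquad\int|a\cdot y|^2\,\Pi(da)=|y|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{threshold}]
Constant maps have energy zero. By Lemma \ref{density} and Fatou's lemma, $\mathrm D[\phi]\ge\lambda_1\Var_\mu(\phi)$ for all bounded $\phi\in H^1_{\rm loc}$. Put
\[
V=\frac12\iint\ell(T(x)-T(x'))\,d\mu\,d\mu=\int\Var_\mu(e^{\mathrm ia\cdot T})\,\Pi(da).
\]
By \eqref{fourier} we have $\mathrm D[T]=\int\mathrm D[e^{\mathrm ia\cdot T}]\,\Pi(da)\ge\lambda_1V$, and $\mathrm C_y[T]\ge V$ for every $y$.

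Suppose that $c_\kappa\lambda_1+\gamma\ge2$ and that $T$ is nonconstant with finite energy. Then $V<\infty$, and Jensen's inequality gives $\mathrm R[T]>-2V$. The inequality is strict because $|T(x)-T(x')|$ has essential infimum zero and does not vanish almost everywhere. Hence $\KL_\gamma(T)>0$.

If instead $c_\kappa\lambda_1+\gamma<2$, choose $\phi\in C_c^\infty$ with $c_\kappa\mathrm D[\phi]+(\gamma-2)\Var_\mu(\phi)<0$. For a unit vector $y_0$, we have
\[
\KL_\gamma(s\phi\,y_0)\le s^2\big(c_\kappa\mathrm D[\phi]+(\gamma-2)\Var_\mu(\phi)\big)+O(s^4),
\]
which is negative for small $s\ne0$.
\end{proof}

\subsection{Convergence of Minimizers}

The two lemmas below are deterministic. They assume \eqref{cells} and hold along any subsequence. For a cube $U$ and $v\in\mathbb C^n$, let
\[
\mathrm D_n^U(v)=\frac1{nh^2}\sum_{X_i,X_j\in U}p_{j|i}|v_i-v_j|^2 .
\]
Let $\A_n^U$ be the part of $\A_n$ with $X_i,X_j\in U$, and $N_U$ the number of sample points in $U$.

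\begin{lemma}\label{quadratic}
\begin{enumerate}
\item[(i)] If $U\subset(0,1)^d$ has side $r$, then for all large $n$ and all $v$,
\[
N_U^{-2}\sum_{X_i,X_j\in U}|v_i-v_j|^2\le Cr^{2-d}\,\mathrm D_n^U(v),
\]
with $C$ independent of $U$.
\item[(ii)] Let $v^n\in\R^n$ have uniformly bounded entries, and let $\mathrm D_n^U(v^n)$ be bounded. If $\frac1n\sum_{X_i\in U}\delta_{(X_i,v^n_i)}$ converges weakly, then its limit is $(\mathrm{id},v)_\#(\mu|_U)$ for some $v\in H^1(U)$, and
\[
\liminf\mathrm D_n^U(v^n)\ge c_\kappa\int_U|\nabla v|^2\rho^{1-2/d}dx .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\eta$, and let $\bar v$ be the function on $U$ which equals, on each cell $Q$, the average $\bar v_Q$ of the $v_i$ with $X_i\in Q$. By \eqref{gauss}, $p_{j|i}\ge1/(Cnh^d)$ for distinct points in the same cell or in adjacent cells. With \eqref{cells} and Jensen's inequality this gives
\begin{equation}\label{coarse}
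\frac1n\sum_{X_i\in U}|v_i-\bar v(X_i)|^2\le Ch^2\mathrm D_n^U(v),\qquad h^{d-2}\sum_{Q\sim Q'}|\bar v_Q-\bar v_{Q'}|^2\le C\,\mathrm D_n^U(v).
\end{equation}
Here $C$ depends on $\eta$ and on a compact set containing $U$.

For (i), take $\eta=1$. The Poincar\'e inequality on a cubic grid and \eqref{coarse} give $\frac1n\sum_{X_i\in U}|v_i-b|^2\le Cr^2\mathrm D_n^U(v)$, where $b$ is the mean of $\bar v$. Since $N_U\ge nr^d/C$, the claim follows.

For (ii), the second bound in \eqref{coarse} gives
\[
\int_{U\cap(U-z)}|\bar v^n(x+z)-\bar v^n(x)|^2dx\le C|z|(|z|+h).
\]
By the Kolmogorov--Riesz theorem, $(\bar v^n)$ is precompact in $L^2(U)$, and its limit points lie in $H^1(U)$. By \eqref{cells} and the first bound in \eqref{coarse}, any limit point $v$ represents the weak limit of the measures. Hence $\bar v^n\to v$, and $v$ does not depend on $\eta$.

Now fix $\e\in(0,1)$, $M>0$ and $U'\Subset U$. Suppose that $x\in Q$, $x+hz\in Q'$ and $|z|<M$. If $\eta$ is small enough and $n$ is large, then \eqref{gauss} and \eqref{cells} give, for distinct $X_i\in Q$ and $X_j\in Q'$,
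\[
p_{j|i}\ge\frac{(1-\e)g_{\sigma_\kappa(x)}(z)}{nh^d\rho(x)},\qquad N_QN_{Q'}\ge(1-\e)n^2\rho(x)^2|Q||Q'| .
\]
Applying Jensen's inequality on each pair of cells, we find
\[
\mathrm D_n^U(v^n)\ge(1-\e)^2\int_{U'}\int_{|z|<M}\Big|\frac{\bar v^n(x+hz)-\bar v^n(x)}h\Big|^2g_{\sigma_\kappa(x)}(z)\rho(x)\,dz\,dx .
\]
The difference quotients are bounded in $L^2$ and converge to $z\cdot\nabla v$ in distributions. We use weak lower semicontinuity, and then let $\e\to0$, $M\to\infty$ and $U'\uparrow U$. Since $\sigma_\kappa^2\rho=c_\kappa\rho^{1-2/d}$, this proves (ii).
\end{proof}

\begin{lemma}\label{compact}
For large $n$, every configuration satisfies $\KLn\ge\frac12\A_n-C$. Suppose that $\A_n[Y^n]$ is bounded and that each coordinate of $Y^n$ has median zero. Then along a subsequence $\frac1n\sum_i\delta_{(X_i,y_i)}$ converges weakly to $(\mathrm{id},T)_\#\mu$ for some $T\in H^1_{\rm loc}$. Moreover $\mathrm R_n[Y^n]\to\mathrm R[T]$, and for every cube $U$,
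\[
\liminf\A_n^U[Y^n]\ge c_\kappa\int_U|\nabla T|^2\rho^{1-2/d}dx .
\]
\end{lemma}

\begin{proof}
Divide $(0,1)^d$ into $r^{-d}$ cubes of side $r$. One of them satisfies $\A_n^U\le r^d\A_n$. Apply Lemma \ref{quadratic}(i) to $v_j=e^{\mathrm ia\cdot y_j}$ and integrate against $\Pi$. This shows that the average of $\ell(y_i-y_j)$ over distinct pairs in $U$ is at most $Cr^2\A_n$. By Jensen's inequality,
\[
\mathrm R_n\ge\log\frac{N_U(N_U-1)}{n^2}-Cr^2\A_n .
\]
Fixing $r$ small proves the first claim.

For the second, pass to a subsequence along which the empirical measures converge on $\R^d\times[-\infty,\infty]^m$. For integers $M,J\ge1$ and $-MJ\le q<MJ$, let $f_q$ be the projection of $[-\infty,\infty]$ onto $[q/J,(q+1)/J]$. Writing $y^\alpha$ for the coordinates of $y$, we have
\begin{equation}\label{slice}
\sum_{\alpha,q}|f_q(y^\alpha)-f_q(y'^\alpha)|^2\le\min\Big\{|y-y'|^2,\frac{2mM}J\Big\}\le\Big(1+\frac{2mM}J\Big)\ell(y-y').
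\end{equation}
Lemma \ref{quadratic}(ii) therefore applies to each vector $(f_q(y_i^\alpha))_i$, on every cube. It shows that the limit measure is carried by the graph of a map $T:\R^d\to[-\infty,\infty]^m$, and that the coordinatewise truncation $T^M$ of $T$ at $\pm M$ lies in $H^1_{\rm loc}$. We have $\sum_{\alpha,q}|\nabla f_q(T^\alpha)|^2=|\nabla T^M|^2$ almost everywhere. Summing the lower bounds, using \eqref{slice} and letting $J\to\infty$ gives
\[
c_\kappa\int_U|\nabla T^M|^2\rho^{1-2/d}dx\le\liminf\A_n^U[Y^n].
\]
If $\mu(U)>3/4$, the median condition shows that the positive and negative parts of each coordinate of $T^M$ vanish on subsets of $U$ of $\mu$-measure at least $1/4$. The Poincar\'e inequality then bounds $T^M$ in $H^1(U)$ uniformly in $M$. Hence $T$ is finite almost everywhere and lies in $H^1_{\rm loc}$, and we may let $M\to\infty$. The convergence of $\mathrm R_n$ follows from weak convergence.
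\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Constant configurations have energy $\log(1-1/n)<0$. By Lemma \ref{compact}, $\A_n[Y^n]$ is almost surely bounded.

\emph{Parts (a) and (b).} It suffices to show that every subsequence has a further subsequence along which the claims hold almost surely. By Lemma \ref{density} there are $z_l\in\R^m$ and $T_l\in z_l+C_c^\infty$ with $\KL_0(T_l)+\gamma\mathrm C_{z_l}[T_l]\to\min\KL_\gamma$. Choose a subsequence along which the following hold almost surely: Theorem \ref{consistency} for every $T_l$, Proposition \ref{longrange} for every integer $R\ge r_0$, and, if $\gamma>0$, \eqref{count} for the indicators of rational intervals. Fix such an outcome which also satisfies \eqref{cells}. Then
\begin{equation}\label{upper}
\limsup\KLn(Y^n)\le\min\KL_\gamma .
\end{equation}
It is enough to verify the claims along a subsequence of an arbitrary further subsequence. All claims are invariant under translations, so we may assume that the medians are zero and that Lemma \ref{compact} applies, with limit $T$.

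If $\gamma=0$, letting $U\uparrow\R^d$ gives $\liminf\KLn(Y^n)\ge\KL_0(T)$. If $\gamma>0$, we may also assume that the probability measures
\[
\Theta_n=\frac{\sum_i\theta_i\delta_{y_i}}{\sum_i\theta_i}
\]
converge weakly to some $\Theta$ on the one-point compactification $\R^m\cup\{\infty\}$. Fix $U$, an integer $R\ge r_0$ and $M>0$, and put
\[
\Phi_n(y)=\frac1n\sum_{|X_j|\le R}\ell(y-y_j)\wedge M,\qquad \Phi(y)=\int_{B_R}\big(\ell(y-T)\wedge M\big)\,d\mu .
\]
The functions $\ell(y-\cdot)\wedge M$ are uniformly bounded and uniformly Lipschitz, so $\Phi_n\to\Phi$ uniformly. The function $\Phi$ extends continuously to $\infty$ with value $M\mu(B_R)$. For large $n$, no outlier lies in $U\cup B_{2R}$. Proposition \ref{longrange} therefore gives
\[
\A_n\ge\A_n^U+\frac1{nh^2}\sum_i\theta_i\Phi_n(y_i)-o(1)=\A_n^U+\gamma\int\Phi\,d\Theta-o(1).
\]
Take the lower limit, and let $U\uparrow\R^d$ and $R,M\to\infty$. With the convention $\mathrm C_\infty[T]=\infty$, monotone convergence yields
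\begin{equation}\label{lower}
\liminf\KLn(Y^n)\ge\KL_0(T)+\gamma\int\mathrm C_y[T]\,\Theta(dy)\ge\KL_\gamma(T).
\end{equation}

In either case, comparison with \eqref{upper} shows that $T\in\mathcal M$ and that the minimal values converge. Since $T$ is continuous, we may test the weak convergence against $(x,y)\mapsto1\wedge|y-T(x)|$. This proves (a).

If $\gamma>0$, equality must hold throughout \eqref{lower}, so $\Theta$ is carried by $\Cen(T)$. Let $f=1\wedge\dist(\cdot,\Cen(T))$, which extends continuously to $\infty$. Then $\int f\,d\Theta_n\to0$. For $\e>0$ with $e^{-\e}$ rational,
\[
\frac1{|\Out|}\sum_{i\in\Out}f(y_i)\le\frac{\#\{i\in\Out:L\theta_i<\e\}}{|\Out|}+\frac{L\sum_i\theta_i}{\e|\Out|}\int f\,d\Theta_n .
\]
By \eqref{count} the right side tends to $1-e^{-2\e/d}$. Letting $\e\to0$ proves (b).

\emph{Part (c).} Let $I_n=\{i:|X_i|\ge r_0,\ e^{-3}\le u_n(X_i)\le e^{-2}\}$. By \eqref{polar} and Fatou's lemma, $\E|I_n|/(nh^2L)\to\infty$. The gradient bound gives $\hat\xi\ge w^{1-2/d}/C$, so also $\E|I_n|\ge nw_n/C\to\infty$. As $|I_n|$ is binomial, $|I_n|/\E|I_n|\to1$ in probability.

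Fix $R$, and call $i\in I_n$ good if $p_{j|i}\ge1/(nL)$ for all $X_j\in B_R$. By Proposition \ref{saturation}, the conditional probability given $X_i$ that $i$ is not good tends to zero, uniformly over the set defining $I_n$. By Markov's inequality, with probability tending to one at least half of $I_n$ is good. On this event
\[
\A_n[Y^n]\ge\frac{|I_n|}{2nh^2L}\,\inf_y\frac1n\sum_{|X_j|\le R}\ell(y-y_j).
\]
The left side is bounded, so the infimum tends to zero in probability. Since $R$ is arbitrary, $\inf_y\frac1n\sum_j1\wedge|y_j-y|\to0$. Consequently $\mathrm R_n[Y^n]\to0$. As $\A_n\ge0$ and $\min\KLn<0$, we conclude that $\min\KLn\to0$.
\end{proof}

\section{Appendix}

\subsection*{Monotonicity of Perplexity}
Let $\beta=1/2\sigma^2$. The derivative in $\beta$ of the entropy of row $i$ is $-\beta$ times the variance of $|X_i-X_j|^2$ under $p_{\cdot|i}$. Almost surely these distances are distinct, so the entropy decreases strictly from $\log(n-1)$ to $0$ as $\beta$ runs through $(0,\infty)$.

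\subsection*{Inverse Binomial Moments}
Let $N=1+\mathrm{Bin}(n-1,q)$. Reindexing the binomial sums gives
\[
\E\frac1N\le\frac1{nq},\qquad\E\frac1{N^2}\le\E\frac2{N(N+1)}\le\frac2{(nq)^2}.
\]

\subsection*{Derivation of \eqref{fourier}}
Let $g$ be a standard Gaussian vector in $\R^m$. Then
\[
\ell(y)=\int_0^\infty(1-e^{-s|y|^2})\frac{e^{-s}}s\,ds,\qquad 1-e^{-s|y|^2}=\frac12\E\big|1-e^{\mathrm i\sqrt{2s}\,g\cdot y}\big|^2 .
\]
We take $\Pi$ to be the mixture of the laws of $\sqrt{2s}\,g$ with weight $e^{-s}\,ds/(2s)$. Its second moment is $\int|a\cdot y|^2\,\Pi(da)=|y|^2\int_0^\infty e^{-s}ds=|y|^2$.

\subsection*{Derivation of the Tail Indices}
We have $\hat\xi=w^{1-2/d}/(-x\cdot\nabla\log w)$. For a finite Gaussian mixture, $w$ is bounded and the denominator diverges. For $\rho\propto(1+x\cdot Ax)^{-(d+\nu)/2}$ with $A$ positive definite, $w\to0$, the denominator tends to $\nu$, and the bounds involving $\Lambda$ hold. Gaussian components and their gradients are negligible at infinity compared with this density. Finally, if $w=at^{-q}$ with $t=\log|x|$, then $\hat\xi=q^{-1}a^{1-2/d}\,t^{1-q(d-2)/d}$.

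\end{document}
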